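\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sparse Approximation of Deep ReLU Networks Under a Path Norm Constraint: A Tight Quasi-Polynomial Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sparse Approximation Under a Path Norm Constraint}
\institute{}
\maketitle

\begin{abstract}
A ReLU network with one hidden layer and unit path norm can be approximated to accuracy $\eps$ with $O(\eps^{-2})$ neurons, whatever its width, input dimension and input distribution. For depth $L$, the known guarantees either grow exponentially with $L$ or depend on the width, although the statistical complexity of the class is polynomial in $L$. We show that no guarantee polynomial in $L$ and $1/\eps$ exists, and we determine what replaces it. With $\ell=\log(1/\eps)$, the worst-case size of the smallest $\eps$-approximant is
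\[
\Bigl(2+\frac{\min\{L,1/\eps\}}{\ell}\Bigr)^{\Theta(\ell)} .
\]
The size is therefore polynomial in $1/\eps$ exactly when $L=O(\log(1/\eps))$, and it is $\exp(\Theta(\log^2(1/\eps)))$ when the depth is unrestricted. The lower bound holds for \emph{every} function of few linear measurements of the input, so it covers approximants of any depth, activation and weight magnitude. The upper bound is attained by sparse ReLU networks.
\end{abstract}

\section{Introduction}\label{sec:intro}
Neural networks often have far more parameters than training examples, and much of their theory measures capacity by the magnitude of the weights. A natural measure for ReLU networks is the \emph{path norm}, the sum over all input--output paths of the product of the absolute weights~\cite{NTS15}. With one hidden layer, a bound on this norm gives two guarantees. The class can be learned from few samples, and each member is close to a \emph{small} network. The second guarantee is the Maurey--Jones--Barron theorem: an average of $O(\eps^{-2})$ randomly drawn neurons has error at most $\eps$~\cite{Pisier81,Jones92,Barron93}.

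The first guarantee extends well to deep networks. At depth $L$ and input dimension $d$, the Rademacher complexity and the metric entropy are polynomial in $L$ and $\log d$ and do not depend on the width~\cite{GRS18,BK19}.

The second guarantee has been harder to extend. E and Wojtowytsch~\cite{EW20} sample the layers one after another and obtain an approximant with $(L/\eps)^{O(L)}$ weights. Sampling entire paths gives a polynomial dependence on $L$, but brings in a factor that can grow with the width of the original network~\cite{BK18,TKW19}. These results leave open whether either loss is necessary.

This paper answers the following question: \emph{how large must a network be to approximate an arbitrary ReLU network of depth $L$ and unit path norm?} We determine the logarithm of the worst-case size up to an absolute constant, for every depth and all sufficiently small errors.

\paragraph{Contributions.}
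Write $\ell=\log(1/\eps)$.
\begin{itemize}
\item We prove a \textbf{superpolynomial lower bound}. Some networks of depth $L\le1/\eps$ and unit path norm are $\eps$-far from every function of $(2+L/\ell)^{c\ell}$ linear measurements of the input (Theorem~\ref{thm:linear}). Hence there is no deep Maurey--Jones--Barron theorem with size polynomial in $L$ and $1/\eps$.
\item We prove a \textbf{matching upper bound} of $(2+L/\ell)^{C\ell}$ nonzero weights (Theorem~\ref{thm:bounded}). Its main ingredient evaluates a network of any depth to accuracy $\eps$ by solving $O(\log(1/\eps))$ linear systems.
\item We show that \textbf{the effect of depth saturates}. Every network of unit path norm is uniformly $\eps$-close to one of depth $O(\eps^{-3})$ and unit path norm. This completes the characterization, and gives size $\exp(\Theta(\ell^2))$ at unrestricted depth (Theorem~\ref{thm:any}).
\end{itemize}

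\section{Related Work}\label{sec:related}
\subsection{Shallow Networks}
Dimension-free approximation by sampling originates with Maurey~\cite{Pisier81}, Jones~\cite{Jones92} and Barron~\cite{Barron93}. In a fixed dimension the exponent can be improved by an amount that vanishes as the dimension grows~\cite{Bach17,SX24}. We study guarantees that are uniform over the dimension and the input distribution.

\subsection{Deep Networks}
\paragraph{Statistical Complexity.}
Neyshabur et al.~\cite{NTS15} bounded the Rademacher complexity under the path norm with a factor $2^L$. Golowich et al.~\cite{GRS18} reduced this to $\sqrt L$, and Sellke~\cite{Sellke23} refined their bound for Frobenius constraints. Barron and Klusowski~\cite{BK19} derived width-free entropy bounds, and Nakhleh and Nowak~\cite{NN26} treat a broad family of activations. Such results show that a small cover exists. They do not show that its elements can be small networks, and our lower bound implies that in general they cannot.

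\paragraph{Sparse Approximation.}
The closest work is the direct approximation theorem of~\cite{EW20}, which gives error $O(L/\sqrt m)$ with layers of widths $m,m^2,\dots,m^L$. The path-sampling results of~\cite{BK18,TKW19} give error $O(L\zeta/\sqrt m)$ with $O(Lm)$ weights. Here $\zeta$ measures how widely the path weights are spread within the layers, and it is not controlled by the path norm. Our upper bound reduces the size in the first result. Our lower bound shows that $\zeta$ in the second cannot be replaced by any polynomial in $L$. Unlike depth separations~\cite{ES16,Telgarsky16}, it places no restriction on the depth of the approximant.

\paragraph{Origins of the Techniques.}
The lower bound combines secret sharing along a formula~\cite{BL88} with Lindeberg replacement on low-influence coordinates~\cite{MOO10}. The upper bound reads normalized weights as a Markov chain, following~\cite{BK18}; a related reading as a stopping game appears in~\cite{GV25}. Its sampling step is multilevel Monte Carlo~\cite{Heinrich01,Giles08}, which has been applied to repeatedly nested expectations~\cite{SW23} and to constructing networks~\cite{HJKN20}. Our iteration adapts the idea of scaling an approximate complementary slackness condition, familiar from minimum-cost flow~\cite{GT90}. For optimal stopping, Goldberg and Chen~\cite{GC18} gave a horizon-independent expansion with $O(1/\eps)$ nested expectations. We need logarithmically many, and we must handle weights of both signs.

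\section{Model and Background}\label{sec:model}
\paragraph{ReLU Networks and Path Norm.}
A \emph{network} on $[-1,1]^d$ is a finite directed acyclic graph with real edge weights. Its input nodes carry $x_1,\dots,x_d$ and the constant $1$. Each hidden node applies $t\mapsto t_+=\max\{t,0\}$ to the weighted sum of its predecessors. The single output node takes a weighted sum with no activation. The \emph{size} is the number of edges, and the \emph{depth} is the largest number of hidden nodes on a path. The \emph{path norm} is the sum, over paths from an input node to the output, of the product of the absolute weights.

For $L\in\{1,2,\dots,\infty\}$, let $\F_L$ be the set of functions, in any dimension, computed by networks of depth at most $L$ and path norm at most $1$. Skip connections are allowed. They can be removed at the cost of a factor $2$ in the path norm, because hidden values are nonnegative and $x=x_+-(-x)_+$.

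\paragraph{Normal Form.}
Divide each hidden node by the path norm of the subnetwork ending at it, adjusting its outgoing weights, and delete the node if that norm is zero. This standard rescaling~\cite{NTS15,BK19} represents any $f\in\F_L$ as
\begin{equation}\label{eq:normal}
g=(b+Mg)_+,\qquad f=b_0+o^\top g .
\end{equation}
Here $g=(g_v)_{v\in\V}$ lists the hidden values, $M$ and $o$ are constant, $b_v$ and $b_0$ are affine in $x$, and
\begin{equation}\label{eq:rows}
\|b_v\|_1+\sum_{v'}|M_{vv'}|\le1\quad(v\in\V),\qquad \|b_0\|_1+\|o\|_1\le1 .
\end{equation}
The norm of an affine function is the $\ell_1$-norm of its coefficients, including the constant term. Conversely, \eqref{eq:rows} implies that the path norm is at most $1$ and that $0\le g\le1$.

\paragraph{Approximation Cost.}
We use a restrictive class of approximants for upper bounds and a permissive one for lower bounds. Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

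\begin{definition}\label{def:cost}
$S(L,\eps)$ is the least $s$ such that, for every $f\in\F_L$ and every probability measure $\mu$ on its domain, some network $\hat f$ of size at most $s$ satisfies $\|f-\hat f\|_\mu\le\eps$.

$K(L,\eps)$ is the least $k$ for which the same holds with $\hat f(x)=G(Ax)$, where $A\in\R^{k\times d}$ is any matrix and $G:\R^k\to\R$ is any measurable function.
\end{definition}

The approximant may depend on both $f$ and $\mu$. A network of size $s$ reads at most $s$ coordinates, so $K\le S$. Moreover, a network with $N$ hidden nodes has the form $G(Ax)$ with $k\le N+1$, even with dense weights and arbitrary activations. Our results are expressed through
\begin{equation}\label{eq:Phi}
\ell=\log(1/\eps),\qquad L_\eps=\min\{L,1/\eps\},\qquad \Phi(L,\eps)=\ell\,\log(2+L_\eps/\ell).
\end{equation}

\section{Lower Bounds under a Path Norm Constraint}\label{sec:lower}
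Algorithm~\ref{alg:share} hides a bit $y$ in a long string $z$. Each recursive call copies its bit down a binary tree of height $W$, except at one random height $\tau$, where it splits the bit into two XOR shares. Recovering the bit requires two leaves whose paths separate exactly at height $\tau$.

The heights are supplied to the network through selector inputs $c$. A deep network can prepare for all $W$ heights at an \emph{additive} cost $O(W)$ in path norm. An approximant must fix the coordinates that it reads before seeing $c$, and it pays a \emph{multiplicative} factor $W$ at every level of the recursion.

\begin{algorithm}[t]
\caption{\textsf{Share}$(y,D)$}\label{alg:share}
\begin{algorithmic}
\State \textbf{Input:} Bit $y$, level $D\ge0$, and a fixed tree height $W\ge2$.
\If{$D=0$} append $y$ to $z$ and \textbf{return}.
\EndIf
\State Draw $\tau$ uniformly from $\{1,\dots,W\}$ and append $(\mathbf 1\{\tau=i\})_{i=1}^W$ to $c$.
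\State Give label $y$ to the root of a complete binary tree of height $W$.
\For{each height $i=W,\dots,1$ and each vertex at height $i$}
\If{$i\ne\tau$} copy its label to both children.
\Else{} draw a fresh uniform bit $\beta$ and label the children $\beta$ and $\beta\oplus y$.
\EndIf
\EndFor
\State For each leaf, run \textsf{Share}$(\text{its label},D-1)$ with fresh randomness.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis for Coordinate Measurements}
We begin with approximants that see all selectors but only a fixed set of bits.

\begin{theorem}[Lower bound, coordinates]\label{thm:coord}
Let $W\ge2$, $D\ge1$ and $n=2^{WD}$. Let $(z,c)$, with $z\in\{0,1\}^n$, be generated by \textsf{Share}$(y,D)$. There is a network of depth at most $WD$ and path norm at most $W6^D$ that always outputs $y$ on input $(z,c)$. On the other hand, for every fixed $J\subseteq\{1,\dots,n\}$, the laws of $(z_J,c)$ under $y=0$ and $y=1$ have total variation distance at most $|J|/W^D$.
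\end{theorem}

\begin{remark}
For $W=2^D$, the depth and the path norm are $2^{O(D)}$, whereas predicting $y$ with constant advantage takes $\Omega(2^{D^2})$ coordinates. This is the source of the quasi-polynomial rate.
\end{remark}

\subsection{Analysis for Linear Measurements}
A dense neuron touches every coordinate, so Theorem~\ref{thm:coord} does not yet bound the number of neurons. We therefore encode each bit of $z$ as the parity of three noisy signs. One ReLU layer decodes it. Linear measurements, however, carry substantial information about only polynomially many encoded bits (Lemma~\ref{lem:lift}).

\begin{theorem}[Lower bound, linear measurements]\label{thm:linear}
There are absolute constants $c_0,\eps_0>0$ such that, for all $1\le L\le\infty$ and $0<\eps\le\eps_0$,
\[
K(L,\eps)\ \ge\ \exp\bigl(c_0\,\Phi(L,\eps)\bigr).
\]
\end{theorem}

\begin{remark}
At $L=\lceil1/\eps\rceil$, the number of neurons must be $\exp(\Omega(\log^2(1/\eps)))$. These examples have $\log d=O(L)$, so the bounds of~\cite{GRS18,BK19} give their class a sample complexity polynomial in $1/\eps$. The two guarantees that the path norm provides for shallow networks thus separate at large depth.
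\end{remark}

\begin{remark}
High dimension is unavoidable, since $d$ measurements always suffice. Dependence between the input coordinates is unavoidable too. Any $f\in\F_\infty$ is $\omega_j$-Lipschitz in $x_j$, with $\sum_j\omega_j\le1$. Under a product measure, the Efron--Stein inequality shows that averaging out all coordinates with $\omega_j\le\eps^2$ costs at most $\eps$, and at most $\eps^{-2}$ coordinates remain.
\end{remark}

\section{Matching Upper Bounds under a Path Norm Constraint}\label{sec:upper}
Multilevel sampling loses a constant factor at each nested ReLU. To record this loss, define the \emph{weighted path norm} like the path norm, with each path multiplied by $16^{j}$, where $j$ is its number of hidden nodes. Let $\G(B)$ be the uniform closure of the functions computed by networks of weighted path norm at most $B$. Members of $\G(B)$ have approximants of size $O((B/\eps)^3)$ at any depth (Lemma~\ref{lem:sample}). It remains to approximate $f\in\F_L$ from $\G(B)$ with $B$ much smaller than $16^L$.

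We replace the $L$ successive nonlinearities in~\eqref{eq:normal} by a short sequence of linear systems. The iterates satisfy the following condition at every input $x$.

\begin{definition}\label{def:balanced}
A vector $u\in\R^{\V}$ is \emph{$\lambda$-balanced} if $u$ and its residual $\rho=u-\lambda b-Mu$ satisfy
\[
u\ge-40,\qquad \rho\ge0,\qquad\text{and}\qquad \rho_v>0\ \Longrightarrow\ u_v\le-35 .
\]
\end{definition}

Such a vector solves the network equations, scaled by $\lambda$, with each ReLU threshold moved by at most $40$. Threshold errors do not accumulate across layers, so $u/\lambda$ is within $40/\lambda$ of $g$.

Algorithm~\ref{alg:refine} increases $\lambda$ geometrically. The step $\bar h$ lifts the entries near $-40$. The correction $r$ removes residual from entries that might rise too high, and $p$ limits the cumulative effect of these corrections. To keep track of signs, we use the nonnegative matrix
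\begin{equation}\label{eq:P}
P\bigl((v,s),(v',s')\bigr)=(ss'M_{vv'})_+,\qquad (v,s),(v',s')\in\V\times\{-1,1\}.
\end{equation}
For $\kappa\in\R^{\V}$, we put $\kappa^\uparrow(v,1)=\kappa_v$ and $\kappa^\uparrow(v,-1)=0$. Products and minima of vectors are entrywise.

\begin{algorithm}[t]
\caption{\textsf{Refine}}\label{alg:refine}
\begin{algorithmic}
\State \textbf{Initialize:} $\lambda=40$, $u=40(I-M)^{-1}b$, $\rho=0$, number of rounds $T$.
\For{each round $t=1,\dots,T$}
\State Set $a=\min\{1,(-37-u)_+\}$ and solve $\bar h=a+(1-a)\,M\bar h$.
\State Set $\kappa=\min\{1,\ 4\rho,\ (u+37)_+,\ 2\bar h_+\}$ and solve
\[p(v,s)=\kappa^\uparrow(v,s)+\bigl(1-a_v-\kappa^\uparrow(v,s)\bigr)(Pp)(v,s).\]
\State Set $r_v=\frac12\kappa_v\min\{\frac12,\,1-(Pp)(v,1)\}$ and solve $h=a-r+(1-a)\,Mh$.
\State Replace $(\lambda,u,\rho)$ by $\frac{40}{39}\,(\lambda,\ u+h,\ \rho+h-Mh)$.
\EndFor
\State \textbf{Return} $u/\lambda$.
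\end{algorithmic}
\end{algorithm}

\subsection{Analysis for Bounded Depth}
Suppose that the absolute row sums of $M$ are at most $e^{-1/H}$. Then a round of \textsf{Refine} multiplies the weighted path norm by only a polynomial in $H$. Any network of depth $L$ can be rescaled to have this property, at the price of magnifying errors by $e^{L/H}$. Taking $H=1+L/\ell$ gives the next result.

\begin{theorem}[Upper bound, bounded depth]\label{thm:bounded}
There is an absolute constant $C$ such that, for all finite $L\ge1$ and $0<\eps\le1/e$,
\[
S(L,\eps)\ \le\ (2+L/\ell)^{C\ell}.
\]
\end{theorem}

\begin{remark}
The exponent $O(L)$ in the size bound of~\cite{EW20} becomes $O(\log(1/\eps))$. Their approximant also retains a bounded path norm. Ours is only guaranteed to have few weights.
\end{remark}

\subsection{Analysis for Unrestricted Depth}
Once the depth exceeds a polynomial in $1/\eps$, further layers add almost nothing.

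\begin{theorem}[Tight bound, any depth]\label{thm:any}
For every $f\in\F_\infty$ and $\eta\in(0,1)$, there is $f'\in\F_{\lceil\eta^{-3}\rceil}$ with $\|f-f'\|_\infty\le3\eta$. Moreover, there are absolute constants $c_0,C_0,\eps_0>0$ such that, for all $1\le L\le\infty$ and $0<\eps\le\eps_0$,
\[
\exp\bigl(c_0\,\Phi(L,\eps)\bigr)\ \le\ K(L,\eps)\ \le\ S(L,\eps)\ \le\ \exp\bigl(C_0\,\Phi(L,\eps)\bigr).
\]
\end{theorem}

\begin{remark}
For a depth $L=L(\eps)$, the cost is polynomial in $1/\eps$ if and only if $L=O(\ell)$. For $\ell^2\le L\le1/\eps$, it is $L^{\Theta(\ell)}$. For $L\ge1/\eps$, it is $\exp(\Theta(\ell^2))$. In every regime, allowing dense measurements and an arbitrary decoder changes the worst-case cost by at most a fixed power.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We determined the worst-case cost of approximating ReLU networks of unit path norm, up to a constant in the exponent. Polynomial size is sufficient up to depth $O(\log(1/\eps))$ and insufficient beyond it, and the cost levels off at $\exp(\Theta(\log^2(1/\eps)))$. We have not optimized the constants. It remains to be seen whether the upper bound can be attained by approximants whose own path norm is bounded by a constant.

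\appendix

\section{Notation}
Logarithms are natural unless a base is shown. We write $[n]=\{1,\dots,n\}$, and $z_J$ for the restriction of $z$ to $J$. Total variation distance is denoted by $\TV$ and the Frobenius norm by $\|\cdot\|_F$. The matrices $|M|$ and $M_+$, and inequalities between vectors, are defined entrywise. An \emph{absolutely convex combination} is a finite linear combination whose coefficients have absolute sum at most $1$.

Networks are acyclic. Hence~\eqref{eq:normal} and the linear systems in Algorithm~\ref{alg:refine} have unique solutions, found by processing each node after its predecessors. Induction over the nodes always refers to this order.

\section{Basic Inequalities}
The first lemma reduces linear measurements to coordinates. For $z\in\{0,1\}^n$, define a law $\nu_z$ on $[-1,1]^{3n}$ as follows. Draw independent triples $\xi_j\in\{-1,1\}^3$, each uniform subject to having product $(-1)^{z_j}$. Let $\Gamma$ be an independent standard Gaussian vector in $\R^{3n}$, and let $\sigma^{-2}=288\log(96n)$. Then $\nu_z$ is the law of $\xi/2+\sigma\Gamma$ conditioned on $\|\sigma\Gamma\|_\infty\le1/12$.

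\begin{lemma}\label{lem:lift}
\textup{(a)} For each $j\in[n]$, a network of depth $1$ and path norm at most $46$ outputs $z_j$ on the support of $\nu_z$, for every $z$.

\textup{(b)} For every $k\ge1$ and $A\in\R^{k\times3n}$, there are a set $J\subseteq[n]$ with $|J|\le(2000\,k\log(96n))^3$ and laws $Q_{z_J}$ on $\R^k$, depending on $z$ only through $z_J$, with the following property. For every $z$, the law of $AX$ with $X\sim\nu_z$ is within total variation distance $1/8$ of $Q_{z_J}$.
\end{lemma}

The next two lemmas control the error of Algorithm~\ref{alg:refine}. Both hold at each fixed input $x$.

\begin{lemma}\label{lem:stable}
Let $M$ be acyclic with absolute row sums at most $1$. If $g=(b+Mg)_+$ and $u=\max\{b+Mu,\theta\}$, then $\|u-g\|_\infty\le\|\theta\|_\infty$.
\end{lemma}

\begin{lemma}\label{lem:refine}
Under~\eqref{eq:normal} and~\eqref{eq:rows}, every iterate $u$ of Algorithm~\ref{alg:refine} is $\lambda$-balanced with residual $\rho$. In every round, the entries of $a,\kappa,p,r$ lie in $[0,1]$, those of $\bar h,h$ lie in $[-1,1]$, and $a_v\kappa_v=0$. The output satisfies $\|u/\lambda-g\|_\infty\le e^{-T/40}$.
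\end{lemma}

The last two lemmas describe the classes $\G(B)$.

\begin{lemma}\label{lem:sample}
For $f\in\G(B)$, $0<\eps\le B$ and any probability measure $\mu$, some network $\hat f$ of size at most $4\cdot10^4(B/\eps)^3$ satisfies $\|f-\hat f\|_\mu\le\eps$.
\end{lemma}

\begin{lemma}\label{lem:calculus}
\textup{(a)} If $f_i\in\G(B_i)$, then $\sum_i\alpha_if_i\in\G(\sum_i|\alpha_i|B_i)$ and $(f_i)_+\in\G(16B_i)$.

\textup{(b)} If $B\ge1$ and $f_1,\dots,f_j\in\G(B)$ take values in $[-1,1]$, then $f_1\cdots f_j\in\G((2j)^8B)$.

\textup{(c)} Let $B,H\ge1$, and let $R$ be a constant acyclic matrix with absolute row sums at most $e^{-1/H}$. Let $\alpha,\beta$ be vectors of functions in $\G(B)$ with values in $[-1,1]$. Then the solution of $q=\alpha+\mathrm{diag}(\beta)Rq$ has entries in $\G(C_1H^9B)$, where $C_1$ is an absolute constant.
\end{lemma}

\section{Proof of Main Results}

\subsection{Proof of Lemma~\ref{lem:lift}}
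\paragraph{Step 1) Decode a bit.}
The sum of the three coordinates in block $j$ is within $1/4$ of $\{-3/2,1/2\}$ if $z_j=1$, and within $1/4$ of $\{-1/2,3/2\}$ if $z_j=0$. The function
\begin{align*}
\psi(t)=1&-2\bigl[(t+\tfrac54)_+-(t+\tfrac34)_+\bigr]+2\bigl[(t+\tfrac14)_+-(t-\tfrac14)_+\bigr]\\
&-2\bigl[(t-\tfrac34)_+-(t-\tfrac54)_+\bigr]
\end{align*}
equals $1$ in the first case and $0$ in the second. Applied to a sum of three inputs, it has path norm $1+2(18+9/2)=46$. This proves (a).

\paragraph{Step 2) Select the influential blocks.}
Write $A$ as a fixed matrix times a matrix with orthonormal rows. A fixed map cannot increase total variation, so we may assume that $A$ itself has orthonormal rows. This can only decrease $k$, and the case $A=0$ is trivial.

Let $A_j$ consist of the three columns of block $j$, so that $\sum_j\|A_j\|_F^2=k$. Put $\theta=\sigma^3/(16k)$ and $J=\{j:\|A_j\|_F>\theta\}$. Then
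\[
|J|\le k/\theta^2=256\,k^3\sigma^{-6}\le(2000\,k\log(96n))^3 .
\]
Obtain $\xi'$ from $\xi$ by replacing each block outside $J$ with three independent uniform signs. Let $Q_{z_J}$ be the law of $A(\xi'/2+\sigma\Gamma)$, with no conditioning on $\Gamma$.

\paragraph{Step 3) Replace the other blocks.}
Fix a measurable $\varphi:\R^k\to[0,1]$ and set $\bar\varphi(w)=\E\varphi(w+\sigma Z)$, where $Z=A\Gamma$ is standard Gaussian. For a unit vector $v$, differentiating the Gaussian density gives
\[
|\partial_v^3\bar\varphi(w)|\le\sigma^{-3}\,\E\bigl|\langle Z,v\rangle^3-3\langle Z,v\rangle\bigr|\le\sqrt6\,\sigma^{-3}.
\]
The three signs in $\xi_j$ are uniform and pairwise independent. Hence $A_j\xi_j/2$ and $A_j\xi_j'/2$ have the same first and second moments, and both have Euclidean norm at most $\|A_j\|_F$.

Condition on all other blocks and expand $\bar\varphi$ to second order. Replacing $\xi_j$ by $\xi'_j$ changes the expectation by at most $2(\sqrt6/6)\|A_j\|_F^3/\sigma^3\le\|A_j\|_F^3/\sigma^3$. Replacing the blocks outside $J$ one at a time therefore changes it by at most $\theta k/\sigma^3=1/16$.

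\paragraph{Step 4) Restore the conditioning.}
The event $\|\sigma\Gamma\|_\infty>1/12$ has probability at most $6n\exp(-1/(288\sigma^2))=1/16$. Conditioning on its complement changes the law by at most $1/16$ in total variation. Adding the two errors proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:stable}}
For each node $v$,
\[
|u_v-g_v|\le\max\bigl\{|(M(u-g))_v|,\ |\theta_v|\bigr\}.
\]
The first term is at most the largest error among the predecessors of $v$. Induction over the nodes gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:refine}}
\paragraph{Step 1) Check the initialization and the ranges.}
By~\eqref{eq:rows} and induction, each entry of $(I-M)^{-1}b$ is an affine function of norm at most $1$. The initial $u$ thus satisfies $u\ge-40$ and has residual $0$, so it is $40$-balanced.

Now suppose that a round starts with a $\lambda$-balanced $u$ and its residual $\rho$. The entries of $a$ and $\kappa$ lie in $[0,1]$. We have $a_v\kappa_v=0$, since $a_v>0$ requires $u_v<-37$ and $\kappa_v>0$ requires $u_v>-37$. The row sums of $P$ equal the absolute row sums of $M$. Induction over the nodes gives $|\bar h|\le1$ and $0\le p\le1$. Consequently,
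\begin{equation}\label{eq:r}
0\le r\le\kappa/4\le\rho .
\end{equation}

\paragraph{Step 2) Bound $p$ in terms of $\bar h$.}
We prove by induction over $v$ that
\begin{equation}\label{eq:p}
p(v,s)\le1+s\bar h_v\qquad(s=\pm1).
\end{equation}
If $\kappa^\uparrow(v,s)>0$, then $s=1$ and $\bar h_v>0$, so~\eqref{eq:p} follows from $p\le1$. Suppose instead that $\kappa^\uparrow(v,s)=0$. By~\eqref{eq:P}, $P$ maps the function $(v,s)\mapsto s\bar h_v$ to $(v,s)\mapsto s(M\bar h)_v$. The induction hypothesis then gives
\[
p(v,s)\le(1-a_v)\bigl(1+s(M\bar h)_v\bigr)=1-a_v+s(\bar h_v-a_v)\le1+s\bar h_v .
\]

\paragraph{Step 3) Bound the cumulative correction.}
Define $q$ by the first equation below. The second is a rearrangement of the equation for $p$:
\begin{align*}
q(v,s)&=r^\uparrow(v,s)+(1-a_v)(Pq)(v,s),\\
p(v,s)&=\kappa^\uparrow(v,s)\bigl(1-(Pp)(v,s)\bigr)+(1-a_v)(Pp)(v,s).
\end{align*}
For $m\in[0,1]$, we have $(1-m)/2\le\min\{1/2,1-m\}\le1-m$. Thus the first term in the equation for $q$ lies between one quarter and one half of the first term in the equation for $p$. Since $P$ is nonnegative, induction gives
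\begin{equation}\label{eq:q}
p/4\le q\le p/2 .
\end{equation}
By~\eqref{eq:P}, the difference $\delta_v=q(v,1)-q(v,-1)$ satisfies $\delta=r+(1-a)M\delta$. Hence $\bar h-\delta$ solves the equation for $h$, and
\[
h_v=\bar h_v-q(v,1)+q(v,-1).
\]
Combining this identity with~\eqref{eq:p} and~\eqref{eq:q} yields
\begin{equation}\label{eq:h}
-1\le\frac{\bar h_v-1}{2}\le h_v\le\frac{1+\bar h_v}{2}-\frac{p(v,1)}{4}\le1 .
\end{equation}

\paragraph{Step 4) Verify the two inequalities in Definition~\ref{def:balanced}.}
If $u_v\le-38$, then $a_v=1$ and $r_v=0$, so $h_v=1$. If $u_v>-38$, we use $h_v\ge-1$. In both cases $u_v+h_v\ge-39$. The residual of $u+h$ at scale $\lambda$ is
\[
\rho'=\rho+h-Mh=(\rho-r)+a\,(1-Mh).
\]
Both terms are nonnegative, by~\eqref{eq:r} and~\eqref{eq:h}.

\paragraph{Step 5) Verify the implication.}
Suppose that $\rho'_v>0$. We claim that $u_v+h_v\le-35+7/8$. This is immediate if $u_v\le-36$, so assume $u_v>-36$. Then $a_v=0$ and $\rho_v>r_v\ge0$, and balance gives $u_v\le-35$. It suffices to prove $h_v\le7/8$.

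If $\bar h_v\le1/2$, then~\eqref{eq:h} gives $h_v\le3/4$. Otherwise $\kappa_v=\min\{1,4\rho_v\}$. Write $m=(Pp)(v,1)$, so that $p(v,1)=\kappa_v+(1-\kappa_v)m$. If $\kappa_v=1$, then $p(v,1)=1$. If $\kappa_v=4\rho_v$, then
\[
\rho_v>r_v=2\rho_v\min\{1/2,1-m\},
\]
which forces $m>1/2$ and hence $p(v,1)>1/2$. In either case~\eqref{eq:h} gives $h_v\le7/8$.

\paragraph{Step 6) Rescale and bound the error.}
Multiplication by $40/39$ sends $-39$ to $-40$ and $-35+7/8$ to $-35$. The next iterate is therefore balanced, with the stated residual.

Finally, a $\lambda$-balanced $u$ satisfies $u=\max\{\lambda b+Mu,\theta\}$, where $\theta_v=u_v\in[-40,-35]$ if $\rho_v>0$ and $\theta_v=-40$ otherwise. Since $\lambda g=(\lambda b+M\lambda g)_+$, Lemma~\ref{lem:stable} gives $\|u-\lambda g\|_\infty\le40$. After $T$ rounds, $40/\lambda=(39/40)^T\le e^{-T/40}$. \qed

\subsection{Proof of Lemma~\ref{lem:sample}}
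Call a function $\varphi$ \emph{good} if $\|\varphi\|_\infty\le1$ and, for every integer $j\ge0$, some network $\varphi_j$ of size at most $8^j$ satisfies $\|\varphi-\varphi_j\|_\mu\le2^{-j}$. We always take $\varphi_0=0$. The input coordinates and the constants $0,1$ are good, and negation preserves goodness. By merging output nodes, a linear combination of networks has size at most the sum of their sizes.

\paragraph{Step 1) Approximate an average.}
An absolutely convex combination of good functions can be written as $\varphi=\E\varphi^U$, where $\varphi^U$ is a finitely supported random good function. Fix $j\ge0$, put $n_i=9\cdot6^{j+1-i}$, and use independent copies $U_{it}$ of $U$ to form
\[
\hat\varphi=\sum_{i=1}^{j+1}\frac1{n_i}\sum_{t=1}^{n_i}\bigl(\varphi_i^{U_{it}}-\varphi_{i-1}^{U_{it}}\bigr).
\]
Its mean is $\E\varphi^U_{j+1}$, which is within $2^{-j-1}$ of $\varphi$. Each difference at level $i$ has norm at most $3\cdot2^{-i}$. By independence,
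\[
\E\|\hat\varphi-\varphi\|_\mu^2\le4^{-j-1}+\sum_{i=1}^{j+1}\frac{9\cdot4^{-i}}{n_i}
\le4^{-j-1}\Bigl(1+\sum_{m\ge0}(2/3)^m\Bigr)=4^{-j}.
\]
Some realization therefore has error at most $2^{-j}$. Its size is at most
\[
\sum_{i=1}^{j+1}2n_i8^i\le18\cdot8^{j+1}\sum_{m\ge0}(3/4)^m=576\cdot8^j .
\]

\paragraph{Step 2) Apply a ReLU.}
For $\varphi$ as in Step 1, the function $\varphi_+/16$ is good. For $j<4$, use the zero network. For $j\ge4$, apply Step 1 with $j-4$, take the positive part and divide by $16$. The error is at most $2^{-j}$ and the size is at most $576\cdot8^{j-4}+1\le8^j$.

\paragraph{Step 3) Pass through the network.}
Choose a network $\tilde f$ of weighted path norm at most $B$ with $\|f-\tilde f\|_\infty\le\eps/2$. Denote its weights by $w_{vv'}$. Put $N_v=1$ at input nodes and $N_v=16\sum_{v'}|w_{vv'}|N_{v'}$ at hidden nodes. Nodes with $N_v=0$ compute zero and can be deleted.

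Divide the value of every remaining input or hidden node $v$ by $N_v$. Each hidden value then has the form $\varphi_+/16$, where $\varphi$ is an absolutely convex combination of earlier values. All these values are good by induction, and $\tilde f/B$ is an absolutely convex combination of them.

Apply Step 1 with the least $j$ such that $2^{-j}\le\eps/(2B)$. After multiplication by $B$, the error relative to $\tilde f$ is at most $\eps/2$. The size is at most $576(4B/\eps)^3\le4\cdot10^4(B/\eps)^3$. \qed

\subsection{Proof of Lemma~\ref{lem:calculus}}
\paragraph{Step 1) Sums and positive parts.}
To form a linear combination of networks, scale and merge their output nodes. To form a positive part, turn the output into a hidden node and add an output edge of weight $1$. Both operations respect uniform limits, which proves (a).

\paragraph{Step 2) Products.}
Use $f_1f_2=\bigl(\frac{f_1+f_2}{2}\bigr)^2-\bigl(\frac{f_1-f_2}{2}\bigr)^2$ together with
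\[
t^2=2\int_0^1\bigl[(t-\theta)_++(-t-\theta)_+\bigr]\,d\theta\qquad(|t|\le1).
\]
For $t=(f_1\pm f_2)/2$, each positive part belongs to $\G(32B)$. The total absolute weight in the resulting formula for $f_1f_2$ is $8$, and the Riemann sums converge uniformly. Hence $f_1f_2\in\G(256B)$. A balanced binary tree of products proves (b), because $256^{\lceil\log_2j\rceil}\le(2j)^8$.

\paragraph{Step 3) Linear systems.}
Let $\gamma=e^{-1/H}$. The solution has the finite expansion
\[
q_{v_0}=\sum_{i\ge0}\ \sum_{v_1,\dots,v_i}R_{v_0v_1}\cdots R_{v_{i-1}v_i}\ \beta_{v_0}\cdots\beta_{v_{i-1}}\,\alpha_{v_i}.
\]
For each $i$, the constant coefficients have absolute sum at most $\gamma^i$, and each multiplies a product of $i+1$ functions. By (a) and (b), it suffices to note that
\[
\sum_{i\ge0}\gamma^i(2i+2)^8\le\frac{2^8\,8!}{(1-\gamma)^9}\le2^8\,8!\,(2H)^9 .
\]
This proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:coord}}
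\paragraph{Step 1) Construct the network.}
A call at level $0$ is decoded by reading its bit. Consider a call at a positive level, with bit $y$ and selectors $c_1,\dots,c_W$, and suppose that its leaf labels have been decoded. Let $F_v$ be the decoded label at each leaf $v$. At a vertex $v$ of height $i\ge1$ with children $v',v''$, set
\[
F_v=\bigl(\tfrac12F_{v'}+\tfrac12F_{v''}-\tfrac12c_i\bigr)_+ .
\]
The output is twice the average leaf label minus $4F_{\mathrm{root}}$.

Below height $\tau$, $F_v$ equals the label of $v$. At height $\tau$, let $\alpha_v$ be the average of the two child labels. Then $F_v=(\alpha_v-1/2)_+$. We have $\alpha_v=1/2$ if $y=1$ and $\alpha_v\in\{0,1\}$ if $y=0$, so $2\alpha_v-4F_v=y$. Above height $\tau$, the nodes only average nonnegative numbers. The output is thus the average of $2\alpha_v-4F_v$ over the vertices of height $\tau$, which is $y$.

Each level adds at most $W$ to the depth. If $N_m$ is the path norm at level $m$, then $N_0=1$ and
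\[
N_m\le2N_{m-1}+4(N_{m-1}+W/2)=6N_{m-1}+2W .
\]
Therefore $N_D\le6^D(1+2W/5)\le W6^D$.

\paragraph{Step 2) Bound the probability of exposure.}
A call at level $0$ is \emph{exposed} if its position belongs to $J$. A call at a positive level is \emph{exposed} if two of its leaves have exposed subcalls and have their lowest common ancestor at height $\tau$. Exposure depends only on $J$ and the heights $\tau$. These heights are independent of one another and of $y$.

Condition on the heights inside the subcalls, and suppose that $t$ subcalls are exposed. Pairs of distinct leaves among these $t$ leaves have at most $(t-1)_+$ different lowest common ancestors. The conditional probability that the call is exposed is therefore at most $t/W$. Taking expectations and inducting on the level, the top call is exposed with probability at most $|J|/W^D$.

\paragraph{Step 3) Show that an unexposed call reveals nothing.}
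Fix all heights. We claim that, for an unexposed call, the joint law of its bits in $J$ does not depend on its input bit. At level $0$, there is no such bit.

At a positive level, the subcalls are independent given the leaf labels. By induction, the joint law of their bits in $J$ depends only on the labels of the leaves with exposed subcalls. Below each vertex of height $\tau$, all such leaves descend from the same child. They carry one common label, which is uniform whatever $y$ is. These labels are independent across the vertices of height $\tau$, which proves the claim.

The two conditional laws of $z_J$ given $c$ thus coincide unless the top call is exposed. Step 2 gives the bound on total variation. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}
We use the following fact. Let $y$ be a uniform bit, and suppose that the two conditional laws of an observation have total variation distance at most $1/2$. Every test then errs with probability at least $1/4$. By rounding, every real-valued estimate $\hat y$ satisfies $\Pr(|\hat y-y|\ge1/2)\ge1/4$, and hence
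\begin{equation}\label{eq:test}
\bigl(\E(\hat y-y)^2\bigr)^{1/2}\ge1/4 .
\end{equation}

\paragraph{Step 1) Combine the sharing scheme with the encoding.}
Fix $W\ge2$ and $D\ge1$, and let $n=2^{WD}$. Draw a uniform bit $y$, generate $(z,c)$ by \textsf{Share}$(y,D)$, and draw $X\sim\nu_z$. Let $\mu$ be the law of $(X,c)$. Composing the networks from Theorem~\ref{thm:coord} and Lemma~\ref{lem:lift}(a) and rescaling gives $f\in\F_{WD+1}$ with
\[
f(X,c)=\frac{y}{46\,W6^D}\qquad\text{almost surely.}
\]
Any $k$ linear measurements of $(X,c)$ are a function of $(AX,c)$ for some $A\in\R^{k\times3n}$. Suppose that
\begin{equation}\label{eq:k}
k\le\frac{W^{D/3}}{10^4\,WD}.
\end{equation}
Since $\log(96n)\le3WD$, the set from Lemma~\ref{lem:lift}(b) has $|J|\le(6000\,kWD)^3\le W^D/4$.

For either value of $y$, the law of $(AX,c)$ is within $1/8$ of the law of $(Z,c)$, where $Z\sim Q_{z_J}$. By Theorem~\ref{thm:coord}, the two laws of $(Z,c)$ are within $1/4$ of each other. The two laws of $(AX,c)$ are therefore within $1/2$. By~\eqref{eq:test}, every function of the $k$ measurements has $L^2(\mu)$-distance at least $1/(184\,W6^D)$ from $f$.

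\paragraph{Step 2) Choose the parameters when $L_\eps\ge4\ell$.}
Take
\[
D=\lfloor\ell/8\rfloor,\qquad W=\bigl\lfloor\sqrt{L_\eps/\ell}\bigr\rfloor\ge2 .
\]
All estimates below hold once $\eps$ is smaller than an absolute constant. First, $D\ge1$ and $WD+1\le W^2\ell\le L$, so $f\in\F_L$. Second, $W\le\eps^{-1/2}$ and $6^D\le\eps^{-1/4}$, so the distance in Step 1 is at least $\eps^{3/4}/184>\eps$. Third, $W^{D/12-1}\ge2^{D/12-1}\ge10^4D$, so the right side of~\eqref{eq:k} is at least $W^{D/4}$.

Since $W^4\ge2+(W+1)^2\ge2+L_\eps/\ell$, we conclude that
\[
K(L,\eps)\ge W^{D/4}\ge(2+L_\eps/\ell)^{D/16}\ge\exp\bigl(\Phi(L,\eps)/160\bigr).
\]

\paragraph{Step 3) Treat the case $L_\eps<4\ell$.}
Here $\Phi\le\ell\log6$, so it suffices to prove $K(1,\eps)\ge\eps^{-1/4}$. Let $n=\lfloor1/(200\eps)\rfloor$, let $z$ be uniform on $\{0,1\}^n$, and let $\mu$ be the law of $X\sim\nu_z$. By Lemma~\ref{lem:lift}(a), some $f\in\F_1$ satisfies $f(X)=\sum_jz_j/(46n)$.

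Let $A$ have $k\le\eps^{-1/4}$ rows. For small $\eps$, Lemma~\ref{lem:lift}(b) gives $|J|<n$. Choose $j\notin J$ and condition on all bits other than $z_j$. The laws of $AX$ under $z_j=0$ and $z_j=1$ are within $1/4$. Applying~\eqref{eq:test} conditionally shows that every function of $AX$ has distance at least $1/(184n)>\eps$ from $f$. \qed

\subsection{Proof of Theorem~\ref{thm:bounded}}
\paragraph{Step 1) Introduce a discount.}
Write $f\in\F_L$ in normal form. Let $i(v)\in[L]$ be the largest number of hidden nodes on a path ending at $v$. Set $H=1+L/\ell$ and $\gamma=e^{-1/H}$, and define
\[
g'_v=\gamma^{i(v)}g_v,\qquad b'_v=\gamma^{i(v)}b_v,\qquad M'_{vv'}=\gamma^{i(v)-i(v')}M_{vv'} .
\]
Then $g'=(b'+M'g')_+$. Whenever $M_{vv'}\ne0$, we have $i(v)>i(v')$. Hence $(b',M')$ satisfies the first condition in~\eqref{eq:rows}, and $M'$ has absolute row sums at most $\gamma$. Moreover,
\begin{equation}\label{eq:out}
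f=b_0+\sum_vo_v\gamma^{-i(v)}g'_v,\qquad\sum_v|o_v|\gamma^{-i(v)}\le e^{L/H}\le e^{\ell}.
\end{equation}

\paragraph{Step 2) Bound the error.}
At each input $x$, run Algorithm~\ref{alg:refine} on $(b',M')$ for $T=\lceil40(2\ell+1)\rceil$ rounds. Define $\tilde f(x)$ by substituting the output for $g'$ in~\eqref{eq:out}. By Lemma~\ref{lem:refine},
\[
\|f-\tilde f\|_\infty\le e^{\ell}e^{-T/40}\le\eps/2 .
\]

\paragraph{Step 3) Bound the weighted path norm.}
Regard the iterates as functions of $x$. Initially, the entries of $u$ and $\rho$ belong to $\G(40)$. Suppose that they belong to $\G(B)$ at the start of a round, with $B\ge1$.

The round solves three linear systems. Their matrices are $M'$ and the matrix $P$ built from it. Both are constant, acyclic and have absolute row sums at most $\gamma$. By Lemma~\ref{lem:refine}, the sources $a$, $\kappa^\uparrow$, $a-r$ and the multipliers $1-a$, $1-a-\kappa^\uparrow$ take values in $[-1,1]$. Thus Lemma~\ref{lem:calculus}(c) applies to each system.

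Every other entry in the round is formed by a bounded number of operations of three kinds:
\begin{itemize}
\item linear combinations with bounded total weight, including adding constants and multiplying by $M'$ or $P$;
\item positive parts, including minima through $\min\{s,t\}=s-(s-t)_+$;
\item the product of two $[0,1]$-valued functions in the definition of $r$.
\end{itemize}
By Lemma~\ref{lem:calculus}, the updated entries of $u$ and $\rho$ belong to $\G((2H)^{C_2}B)$ for an absolute constant $C_2$. Since the final $\lambda$ is a constant that is at least $40$, \eqref{eq:out} gives
\[
\tilde f\in\G\bigl(1+e^{\ell}(2H)^{C_2T}\bigr).
\]

\paragraph{Step 4) Sample.}
Apply Lemma~\ref{lem:sample} to $\tilde f$ with accuracy $\eps/2$. Since $T=O(\ell)$ and $2H\le(2+L/\ell)^2$, the resulting network has size $(2+L/\ell)^{O(\ell)}$. Its distance from $f$ in $L^2(\mu)$ is at most $\eps$. \qed

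\subsection{Proof of Theorem~\ref{thm:any}}
Write $f$ in normal form. Consider the random walk on hidden nodes that moves from $v$ to $v'$ with probability $|M_{vv'}|$ and halts with the remaining probability. Call a step \emph{marked} if it halts or uses a negative weight. We modify the network three times, each time changing its output by at most $\eta$.

\paragraph{Step 1) Delete nodes that are always small.}
Let $\pi_v$ be the probability that the first marked step from $v$ is a halt. Then $\pi=(\mathbf 1-|M|\mathbf 1)+M_+\pi$. Since $g\ge0$ and $|b|\le\mathbf 1-|M|\mathbf 1$, induction gives $g\le\pi$ at every input.

Delete all nodes with $\pi_v\le\eta$, which replaces their values by zero. The error at each deleted node is at most $\eta$. By~\eqref{eq:rows} and induction, the same holds at every other node and at the output.

In the new network, a step into a deleted node becomes a halt. From any remaining node, the first marked step is thus still a halt with probability greater than $\eta$. By the strong Markov property, the expected total number of marked steps from any node is at most $1/\eta$. From now on we work with this network and its walk.

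\paragraph{Step 2) Remove unnecessary activations.}
Process the nodes, predecessors first. Start the walk at $v$ and follow it until it halts or arrives at a node that has already been kept. \emph{Keep} $v$ if this excursion, including its last step, contains a marked step with probability greater than $\eta$. At every node that is not kept, replace the ReLU by the identity. Let $u$ denote the new values. We have $|u|\le1$, and $u_v\ge0$ at kept nodes.

If $v$ is not kept, expand $u_v$ along the excursion from $v$. This writes $u_v$ as the expectation of a payoff in $[-1,1]$. The payoff is the product of the signs of the weights used, times the value of the kept node reached. If the walk instead halts at $v'$, that value is replaced by $b_{v'}$ divided by the halting probability at $v'$.

The payoff is nonnegative when no step is marked, so $u_v\ge-\eta$. Consequently $u=\max\{b+Mu,\theta\}$, with $\theta_v=0$ at kept nodes and $\theta_v=-\eta$ elsewhere. By Lemma~\ref{lem:stable}, this modification costs at most $\eta$.

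\paragraph{Step 3) Truncate.}
The excursions that start at successive visits to kept nodes share no steps, and each contains a marked step with conditional probability greater than $\eta$. By Step 1, the expected number of visits to kept nodes is at most $\eta^{-2}$.

Eliminate the linear nodes by substitution. This preserves~\eqref{eq:rows} and leaves a system $\hat g=(\hat b+\hat M\hat g)_+$ on the kept nodes. The matrix $|\hat M|$ is entrywise at most the transition matrix of the walk observed only at kept nodes. For $T=\lceil\eta^{-3}\rceil$, Markov's inequality gives
\[
\bigl\||\hat M|^T\mathbf 1\bigr\|_\infty\le\eta^{-2}/T\le\eta .
\]
Define $g^{(0)}=0$ and $g^{(t+1)}=(\hat b+\hat Mg^{(t)})_+$. Then $|g^{(T)}-\hat g|\le|\hat M|^T\hat g\le\eta$. Replacing $\hat g$ by $g^{(T)}$ in the output gives a network $f'$ in normal form with depth at most $T$. Thus $f'\in\F_T$ and $\|f-f'\|_\infty\le3\eta$.

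\paragraph{Step 4) Combine the bounds.}
The lower bound is Theorem~\ref{thm:linear}, and $K\le S$ was noted after Definition~\ref{def:cost}. For $L\le1/\eps$, the upper bound is Theorem~\ref{thm:bounded}. For $L>1/\eps$, take $\eta=\eps/6$ above and apply Theorem~\ref{thm:bounded} to get
\[
S(L,\eps)\le S\bigl(\lceil216\,\eps^{-3}\rceil,\eps/2\bigr)\le\exp\bigl(O(\ell^2)\bigr).
\]
In this case $\Phi(L,\eps)\ge\ell(\ell-\log\ell)\ge\ell^2/2$, which gives the claimed upper bound. \qed

\end{document}
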